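# The Price of Unknown Orders in Identification of ARX Models: Lower Bounds and Matching Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ordinary least squares (OLS) identifies an AutoRegressive eXogenous (ARX) model from $T$ samples at rate $1/\sqrt T$ even when both orders are overestimated. We determine how much is nevertheless lost by not knowing the orders. We consider stable scalar models with Gaussian noise, orders at most $m$, noise-to-input ratio $\nu\le1$, and $T$ large relative to $m$. For a suitable, very small $\nu$, we construct a family on which OLS with the true orders has error $\mathcal O(1/T)$, while every estimator, under any input design of the same power, has worst-case error $\Omega(\sqrt{\log(m)/T})$. A tuning-free estimator with white Gaussian input matches this loss. For fixed small $\nu$, the optimal loss is of order $1/\sqrt T$, independent of $m$ and $\nu$. Recovering the known-order guarantee with high confidence requires a list of exactly $m$ estimates in the worst case, and exactly two for fixed small $\nu$. For well-conditioned models, we find the minimax rate at every $\nu\le1$, up to constants depending on the model class.

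## I. Introduction

ARX models are a standard description of input-output data in control and econometrics. Each has two orders, the numbers of output and input lags, and neither is usually known. Du, Liu, Weitze and Ozay [1] proved that OLS converges to the true zero-padded parameter at rate $1/\sqrt T$, up to logarithms, whenever both fitted orders are large enough. They call this *self-regularization* and conclude that one can do without oracle knowledge of the orders.

Their bound behaves differently in the two situations, however. With the true orders and coprime model polynomials, it vanishes with the noise level. With both orders overestimated, it does not. Could a sharper analysis, a regularizer, an order selection rule or a better input remove this difference?

The obstacle is that pairs of orders are only partially ordered. Models with incomparable orders can produce nearly identical data, although each is easy to estimate at its own orders. The main difficulty is to build many such models at once, with parameters that differ in many independent directions.

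**Contributions:** We study stable scalar Gaussian ARX models with orders at most $m$ and noise-to-input ratio $\nu\le1$, for sufficiently large $T$. Our benchmark is the error guarantee of OLS with the true orders.

- In the worst case over $\nu$, the smallest achievable extra error is of order $\sqrt{\log(m)/T}$. For fixed small $\nu$ it is of order $1/\sqrt T$.
- To meet the benchmark with high confidence and no extra error, an estimator must return a list. The necessary and sufficient length is $m$ in the worst case and $2$ for fixed small $\nu$.
- On well-conditioned models, the minimax error is $\min\{T^{-1/2},(\nu/\sqrt T)^{1/(2m-1)}\}$, up to constants depending on the class. With known orders it is $\mathcal O(\nu/\sqrt T)$.

The lower bounds allow feedback inputs and multiple trajectories. The upper bounds use one trajectory with white Gaussian input.

The finite-sample analyses in [2]–[5] treat a prescribed model structure. The methods in [6], [7] adapt to a single state-space order, and [6] gives a lower bound for recovering that order. Closest in spirit is the result of Leeb and Pötscher [8] that estimators with the pointwise oracle property have poor worst-case risk. Our bounds apply to all estimators and are sharp. Logarithmic selection costs are familiar from aggregation [9], where the lower bound may choose the candidates freely. Here the lag structure dictates them.

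Our construction draws on the instability of Padé approximation near degenerate points and its relation to Sylvester matrices [10], [11]. Our estimators adapt hold-out selection and Lepski's method [12]. Fractional exponents of a similar kind occur in overfitted mixtures [13], and general lower bounds for lists are studied in [14]. We know of no earlier determination of the cost of unknown ARX orders.

**Organization:** Section II defines the benchmark, and Section III explains the obstruction with two models. Sections IV and V give the lower and upper bounds. Section VI treats well-conditioned models.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or of the coefficients of a power series, and for the spectral norm of a matrix. For a polynomial $f$, $\|f\|_\infty$ is its maximum modulus on the closed unit disc and $\mathrm{lc}(f)$ is its leading coefficient. Pairs of integers are compared componentwise. We take $\delta\in(0,1/4]$ and set $\ell:=\log(1/\delta)$.

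### A. ARX Models in Polynomial Form

Consider
$$y_t=\sum_{i=1}^{n_\alpha}\alpha_iy_{t-i}+\sum_{i=1}^{n_\beta}\beta_iu_{t-i}+\eta_{t-1},\qquad t=1,\dots,T. \tag{1}$$
The system starts from rest: $y_t=0$ for $t\le0$ and $u_t=\eta_t=0$ for $t<0$. The noise is i.i.d. $\mathcal N(0,\sigma_\eta^2)$. Unless stated otherwise, the input is i.i.d. $\mathcal N(0,\sigma_u^2)$ and independent of the noise. We assume $\nu:=\sigma_\eta/\sigma_u\in(0,1]$.

The exact orders satisfy $0\le n_\alpha\le m$ and $1\le n_\beta\le m$, where $m\ge2$ is known. Put $n:=n_\alpha+n_\beta$. The zero-padded parameter and the regressor are
$$\boldsymbol\theta:=[\alpha_{1:m},\beta_{1:m}]^\top,\qquad \mathbf z_t:=[y_{t-1},\dots,y_{t-m},u_{t-1},\dots,u_{t-m}]^\top.$$
With $z$ denoting the unit delay, let $q:=1-\sum_i\alpha_iz^i$ and $p:=\sum_i\beta_iz^{i-1}$. Thus $n_\alpha=\deg q$ and $n_\beta=1+\deg p$.

*Assumption 1:* For a fixed $\kappa\ge2$, we have $1/\kappa\le|q(z)|\le\kappa$ and $|p(z)|\le\kappa$ whenever $|z|\le1$.

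Let $\mathcal M$ be the set of these models. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$.

For $\mathbf v\in\mathbb R^{2m}$, define
$$A_{\mathbf v}:=\sum_{i=1}^mv_iz^i,\qquad B_{\mathbf v}:=\sum_{i=1}^mv_{m+i}z^{i-1},\qquad S_{\boldsymbol\theta}\mathbf v:=A_{\mathbf v}p+B_{\mathbf v}q.$$
Since $qy=z(pu+\eta)$, we have
$$\mathbf v^\top\mathbf z_t=\Big(\frac{S_{\boldsymbol\theta}\mathbf v}{q}\,u+\frac{A_{\mathbf v}}{q}\,\eta\Big)_{t-1}. \tag{2}$$
If $\boldsymbol\theta'$ has polynomials $(q',p')$, then
$$A_{\boldsymbol\theta'-\boldsymbol\theta}=q-q',\qquad S_{\boldsymbol\theta}(\boldsymbol\theta'-\boldsymbol\theta)=qp'-q'p. \tag{3}$$

### B. The Oracle Rate

Let $\mathcal V_{a,b}\subseteq\mathbb R^{2m}$ consist of the vectors supported on the first $a$ output lags and the first $b$ input lags. On $\mathcal V_{n_\alpha,n_\beta}$, the map $S_{\boldsymbol\theta}$ is an $n\times n$ Sylvester matrix. Denote its smallest singular value by $\gamma(\boldsymbol\theta)$. This is at most the norm of any row, so the row for $z^{n-1}$ gives
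$$\gamma(\boldsymbol\theta)^2\le\mathrm{lc}(q)^2+\mathrm{lc}(p)^2. \tag{4}$$
Up to a factor $\kappa$, $\gamma(\boldsymbol\theta)$ equals the quantity $\underline\sigma(\mathbf G_1)$ of [1] at the true orders. We define the *oracle rate*
$$\mathcal R(\boldsymbol\theta):=\frac{\nu}{\gamma(\boldsymbol\theta)}\sqrt{\frac{n+\ell}{T}},$$
which is infinite if $\gamma(\boldsymbol\theta)=0$. Theorem 2 confirms that OLS with the true orders has error at most $C\mathcal R(\boldsymbol\theta)$.

### C. The Cost of Model Ambiguity for OLS

Let $k:=m-\max(n_\alpha,n_\beta)$. The ambiguous directions identified in [1] are given by $(A_{\mathbf v},B_{\mathbf v})=(Hq,-Hp)$, with $H(0)=0$ and $\deg H\le k$. By (2), along these directions $\mathbf v^\top\mathbf z_t$ has variance at most $\sigma_\eta^2\|H\|^2\le\kappa^2\sigma_\eta^2\|\mathbf v\|^2$.

For OLS with orders $(m,m)$, the error multiplied by $\sqrt T$ is asymptotically $\mathcal N(0,\sigma_\eta^2\boldsymbol\Sigma_\infty^{-1})$, where $\boldsymbol\Sigma_\infty$ is the stationary covariance of $\mathbf z_t$ [15]. This limit covariance therefore has $k$ eigenvalues of at least $\kappa^{-2}$. Over-parameterized OLS has asymptotic error of order at least $\sqrt{k/T}$, however small the noise is.

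## III. A Two-Model Example

In the lower bounds, an *experiment* consists of any number of trajectories of prescribed lengths, each started from rest, with $T$ outputs in total. The inputs may follow any causal, possibly randomized, policy satisfying $\mathbb E\sum u_t^2\le T\sigma_u^2$ under the models considered. The policy and the estimator may know $m$, $\sigma_u$ and $\sigma_\eta$.

*Lemma 1:* If $|q|\ge1/2$ on the unit disc, then in every experiment
$$\mathrm{KL}(\mathbb P_{\boldsymbol\theta}\,\|\,\mathbb P_{\boldsymbol\theta'})\le4T\big(\|q-q'\|^2+\nu^{-2}\|qp'-q'p\|_\infty^2\big).$$

*Proof:* The policy is the same under both models. By the chain rule, the divergence equals $(2\sigma_\eta^2)^{-1}\mathbb E_{\boldsymbol\theta}\sum_t((\boldsymbol\theta'-\boldsymbol\theta)^\top\mathbf z_t)^2$. Apply (2) and (3). The input term has expected energy at most $4\|qp'-q'p\|_\infty^2T\sigma_u^2$, and the noise term at most $4\|q-q'\|^2T\sigma_\eta^2$. Conclude with $(x+y)^2\le2x^2+2y^2$. ∎

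We use the standard two-point argument [16]. If the divergence is at most $1/8$, the total variation distance is at most $1/4$ by Pinsker's inequality. Every estimator then has error at least $\|\boldsymbol\theta-\boldsymbol\theta'\|/2$, with probability at least $3/8$, under one of the two models.

Now compare
$$y_t=\epsilon y_{t-1}+u_{t-1}+\eta_{t-1}\qquad\text{and}\qquad y_t=u_{t-1}+\epsilon u_{t-2}+\eta_{t-1}. \tag{5}$$
Their orders, $(1,1)$ and $(0,2)$, are incomparable. Both have $\gamma\ge1-\epsilon$, so either can be estimated with error $\mathcal O(\nu/\sqrt T)$ once its orders are given.

*Proposition 1:* Let $\nu\ge1/\sqrt T$ and $\epsilon=1/(8\sqrt T)$. In every experiment, every estimator has error at least $1/(12\sqrt T)$, with probability at least $3/8$, under one of the models (5).

*Proof:* Here $q-q'=-\epsilon z$ and $qp'-q'p=-\epsilon^2z^2$. Lemma 1 bounds the divergence by $1/16+1/1024<1/8$. The parameters are at distance $\sqrt2\,\epsilon$. ∎

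The responses to the input differ only at order $\epsilon^2$. The first-order difference lies in how the models filter the noise, and reducing the noise does not make that difference easier to detect.

## IV. Lower Bounds

With more lags available, many models can be confused simultaneously.

**Theorem 1 (Lower Bounds — Unknown Orders):** There is an absolute constant $c_0>0$, and for each $m\ge2$ a constant $C_m$, with the following property. For every $T\ge C_m$ and each statement below, there are $\nu\in(0,1]$ and a finite set $\mathcal H\subset\mathcal M$ such that
$$\nu/\gamma(\boldsymbol\theta)\le C_m/\sqrt T\qquad\text{for all }\boldsymbol\theta\in\mathcal H, \tag{6}$$
and the statement holds in every experiment.

(a) For every estimator $\hat{\boldsymbol\theta}$, some $\boldsymbol\theta\in\mathcal H$ satisfies
$$\mathbb P_{\boldsymbol\theta}\Big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\ge c_0\sqrt{\log(m)/T}\Big)\ge3/8.$$

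(b) For every procedure returning $m-1$ estimates, there is $\boldsymbol\theta\in\mathcal H$ under which, with probability at least $1/(2m)$, all of them have error at least $1/(24m^2\sqrt T)$.

By (6), the oracle rate on $\mathcal H$ is $\mathcal O(1/T)$ for fixed $m$ and $\delta$. Hence no constant multiple of it can absorb either lower bound. The hard models are small perturbations of $y_t=u_{t-1}+\eta_{t-1}$, so slow dynamics play no role.

The hard models depend on $T$. The theorem thus limits finite-sample guarantees and is compatible with consistent order selection for a fixed model. The noise ratio is also very small: a power of $1/T$ whose exponent is about $\sqrt{m/2}$ in (a), for large $m$, and $(m-1)/2$ in (b). Theorem 2(c) shows that some smallness is necessary.

### A. Construction of the Hard Models

Padé approximants of $e^{\epsilon z}$ with a common total degree have incomparable orders and almost equal transfer functions. To first order, however, their parameters lie on a line, which cannot produce a factor $\log m$. We deform the exponential so that the first-order terms can be prescribed.

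*Lemma 2:* Let $L,d\ge1$ be integers with $Ld\le m-1$. Prescribe real numbers $g_{j,i}$ for $1\le j\le L/2$ and $1\le i<d$. There is a constant $K$ such that, for all sufficiently small $\epsilon>0$, there are models $\boldsymbol\theta_0,\dots,\boldsymbol\theta_L\in\mathcal M$ with the following properties.

1. We have $p_j=1+\mathcal O(\epsilon)$ and $q_j=1+\epsilon g_j+\mathcal O(\epsilon^2)$, where $g_j=-\frac jLz^d+\sum_{i=1}^{d-1}g_{j,i}z^i$. The coefficients $g_{j,i}$ take the prescribed values when $1\le j\le L/2$.
2. For all $i,j$, $\|q_ip_j-q_jp_i\|_\infty\le K\epsilon^{L+1}$.
3. For all $j$, $\gamma(\boldsymbol\theta_j)\ge\epsilon^{L-1}/K$.

*Proof:* **Padé approximants.** For polynomials with $\deg A\le a$ and $\deg B\le b$,
$$Ae^w-B=\mathcal O(w^{a+b+2})\quad\Longrightarrow\quad A=B=0. \tag{7}$$
Here a degree bound of $-1$ denotes the zero polynomial. Indeed, $Ae^w-B$ solves a constant-coefficient differential equation of order $a+b+2$ with zero initial data. It therefore vanishes, and $e^w$ is not rational.

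For $0\le j\le L$, a dimension count gives a nonzero real pair $(Q_j,P_j)$ of degrees at most $(j,L-j)$ with $Q_je^w-P_j=\mathcal O(w^{L+1})$. By (7), both degrees are exact. The pair is coprime, since dividing out a common linear factor would also contradict (7). We may thus normalize $Q_j(0)=P_j(0)=1$. The classical formula for these approximants [17, Ch. 1] gives $Q_j'(0)=-j/L$.

**Deformation.** Put $D:=Ld$. For real polynomials $F_1,\dots,F_{d-1}$ vanishing at zero, to be chosen later, let
$$f_\tau(\zeta):=e^{\zeta^d}+\sum_{r=1}^{d-1}\tau^r\zeta^{-r}F_r(\zeta^d).$$
Consider the square linear system
$$\mathcal Qf_\tau-\mathcal P=\mathcal O(\zeta^{D+1}),\quad \mathcal Q(0)=1,\quad\deg\mathcal Q\le jd,\quad\deg\mathcal P\le D-jd. \tag{8}$$
At $\tau=0$ it is solved by $\mathcal Q^0=Q_j(\zeta^d)$ and $\mathcal P^0=P_j(\zeta^d)$, which are coprime and have exact degrees.

Their Sylvester map $(A,B)\mapsto A\mathcal P^0+B\mathcal Q^0$ is injective on pairs with these degree bounds and $A(0)=0$. Indeed, in the kernel $\mathcal Q^0$ divides $A$, so $A$ is a constant multiple of $\mathcal Q^0$, and $A(0)=0$ makes that constant zero. A homogeneous solution $(A,B)$ of (8) at $\tau=0$ satisfies $A\mathcal P^0-B\mathcal Q^0=\mathcal O(\zeta^{D+1})$. This polynomial has degree at most $D$, so it vanishes and $A=B=0$.

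Consequently, for small complex $\tau$, (8) has a unique solution $(\mathcal Q_j^\tau,\mathcal P_j^\tau)$. It is analytic in $\tau$ and real for real $\tau$. Its degrees remain exact, and its Sylvester map has a bounded inverse. Define
$$\epsilon:=\tau^d,\qquad q_j(z):=\mathcal Q_j^\tau(\tau z),\qquad p_j(z):=\mathcal P_j^\tau(\tau z).$$
The orders of this model are $(jd,\,D-jd+1)\le(m,m)$.

**Sizes.** If $\omega^d=1$, then $f_{\omega\tau}(\omega\zeta)=f_\tau(\zeta)$. By uniqueness, $q_j$ and $p_j$ are unchanged when $\tau$ is replaced by $\omega\tau$. Their coefficients are therefore analytic functions of $\epsilon$.

Both constant terms equal one. The coefficient of $z^i$ is $\mathcal O(\tau^i)$, and hence $\mathcal O(\epsilon^{\lceil i/d\rceil})$ by analyticity. This gives the expansions in item 1, including the coefficient $-j/L$, and membership in $\mathcal M$ for small $\epsilon$.

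By (8), $\mathcal Q_i^\tau\mathcal P_j^\tau-\mathcal Q_j^\tau\mathcal P_i^\tau$ is divisible by $\zeta^{D+1}$. The coefficients of $q_ip_j-q_jp_i$ are thus $\mathcal O(\tau^{D+1})$, and hence $\mathcal O(\epsilon^{L+1})$. This proves item 2.

For item 3, solve $Ap_j+Bq_j=z^i$ with $A(0)=0$ and $0\le i\le D$. In the variable $\zeta=\tau z$, the right side and the solution have coefficients $\mathcal O(|\tau|^{-D})$. Returning to $z$ multiplies each nonconstant coefficient by a positive power of $\tau$, while $B(0)\in\{0,1\}$. All entries of the inverse Sylvester matrix are therefore $\mathcal O(|\tau|^{1-D})$. They are meromorphic in $\epsilon$, so their poles at zero have order at most $L-1$. This proves item 3.

**Prescribing the first-order terms.** For a polynomial $F$ with $F(0)=0$, let $(U,V)$ solve
$$Ue^w-V=-Q_jF+\mathcal O(w^{L+1}),\quad U(0)=0,\quad\deg U\le j,\quad\deg V\le L-j.$$
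This system is nonsingular by the argument above with $d=1$, and $V(0)=0$. Define the linear functional $\phi_j(F):=U'(0)$.

For $1\le r<d$, the number $g_{j,d-r}$ is the coefficient of $\tau^r\zeta^{d-r}$ in $\mathcal Q_j^\tau$. Let $(\mathcal Q^{(r)},\mathcal P^{(r)})$ be the coefficient of $\tau^r$ in the solution of (8). Then
$$\mathcal Q^{(r)}e^{\zeta^d}-\mathcal P^{(r)}=-\zeta^{-r}(Q_jF_r)(\zeta^d)-\sum_{s=1}^{r-1}\mathcal Q^{(r-s)}\zeta^{-s}F_s(\zeta^d)+\mathcal O(\zeta^{D+1}).$$
By induction, the sum depends only on $F_1,\dots,F_{r-1}$. The first term on the right contributes $\zeta^{-r}(U,V)(\zeta^d)$ to the solution, with $F=F_r$, because $(L+1)d-r\ge D+1$. Hence
$$g_{j,d-r}=\phi_j(F_r)+\text{a function of }F_1,\dots,F_{r-1}. \tag{9}$$

It remains to show that the functionals $\phi_j$, $1\le j\le L/2$, are linearly independent. Take $F=w^{L+1-2k}$ with $1\le k\le L/2$. If $j<k$, then $\deg(Q_jF)\le L-j$, so $U=0$ and $\phi_j(F)=0$.

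If $j=k$, then $V-Q_kF$ has degree exactly $L+1-k$. Suppose that $U'(0)=0$. Then $w^2$ divides both $U$ and $V-Q_kF$. Dividing by $w^2$ gives a nonzero pair of degrees at most $(k-2,L-1-k)$ with remainder $\mathcal O(w^{L-1})$, contradicting (7).

The matrix $[\phi_j(w^{L+1-2k})]_{j,k}$ is thus triangular with nonzero diagonal. By (9), we can choose $F_1,F_2,\dots$ successively to obtain all the prescribed values. ∎

### B. Proof of Theorem 1

We apply Lemma 2 with $\nu:=K\epsilon^L$, so that $\nu/\gamma(\boldsymbol\theta_j)\le K^2\epsilon$. In both parts, $\epsilon$ is an $m$-dependent multiple of $1/\sqrt T$. For large $C_m$ this gives (6), $\nu\le1$, and the required smallness of $\epsilon$. Whenever $\|q_i-q_j\|^2\le3\epsilon^2$, Lemma 1 gives
$$\mathrm{KL}(\mathbb P_{\boldsymbol\theta_i}\,\|\,\mathbb P_{\boldsymbol\theta_j})\le16T\epsilon^2. \tag{10}$$

**Part (a).** Let $J$ be the largest integer with $2J(J+1)\le m-1$. If $J<16$, then $m$ is bounded by an absolute constant, and Proposition 1 with $\nu=1/\sqrt T$ suffices.

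Otherwise take $L=2J$ and $d=J+1$, and prescribe $g_j=z^j-(j/L)z^d$ for $1\le j\le J$. Let $\mathcal H=\{\boldsymbol\theta_1,\dots,\boldsymbol\theta_J\}$. For $i\ne j$ we have $2\le\|g_i-g_j\|^2\le9/4$. Therefore $\epsilon^2\le\|q_i-q_j\|^2\le3\epsilon^2$ for small $\epsilon$.

Choose $\epsilon^2=\log(J)/(64T)$. By (10) and Fano's inequality [16], every test among these models has average error probability at least
$$1-\frac{\frac14\log J+\log2}{\log J}\ge\frac12.$$
Every estimator thus has error at least $\epsilon/2$, with probability at least $1/2$, under one of them. Finally, $\log J$ is at least an absolute constant times $\log m$.

**Part (b).** Take $d=1$, $L=m-1$ and $\epsilon=1/(6m\sqrt T)$, and let $\mathcal H$ contain all $m$ models. Here $g_j=-(j/L)z$. For small $\epsilon$, (10) applies and the balls of radius $\epsilon/(4m)$ around the parameters are disjoint.

A list of $m-1$ points misses at least one ball. For some $j$, it therefore misses the ball around $\boldsymbol\theta_j$ with $\mathbb P_{\boldsymbol\theta_0}$-probability at least $1/m$. By (10) and Pinsker's inequality, passing to $\mathbb P_{\boldsymbol\theta_j}$ reduces this probability by at most $1/(2m)$. ∎

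## V. Matching Upper Bounds

We return to one trajectory with white Gaussian input and take $T$ even. Let $\mathbf Z$ be the matrix with rows $\mathbf z_t^\top$, $t\le T/2$. For $0\le a\le m$ and $1\le b\le m$, let $\hat{\boldsymbol\theta}_{a,b}$ be the OLS fit over $\mathcal V_{a,b}$ on this first half. Let $\tilde{\boldsymbol\theta}$ be the OLS fit of orders $(m,m)$ on the second half.

For a list $\mathcal L$ of first-half fits, $\mathrm{sel}(\mathcal L)$ denotes the element nearest to $\tilde{\boldsymbol\theta}$ in Euclidean distance. The over-parameterized estimator of [1] is thus used only to compare candidates.

Put $\lambda_k:=12\sigma_\eta\sqrt{k+\ell}$. Call $(a,b)$ *accepted* if
$$\|\mathbf Z(\hat{\boldsymbol\theta}_{a',b'}-\hat{\boldsymbol\theta}_{a,b})\|\le\lambda_{a'+b'}\qquad\text{whenever }(a,b)\le(a',b')\le(m,m).$$
The pair $(m,m)$ is always accepted. We use three lists:

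- $\mathcal L_{\rm all}$ contains all $m(m+1)$ fits.
- $\mathcal L_{\rm row}$ contains, for each $b$, the fit with the smallest accepted $a$, if there is one. It has at most $m$ elements.
- $\mathcal L_{\rm two}$ contains the accepted fits that are lexicographically smallest in $(a,b)$ and in $(b,a)$. It has at most two elements.

The last two lists use $\sigma_\eta$ and $\delta$. The estimator $\mathrm{sel}(\mathcal L_{\rm all})$ uses only $m$.

**Theorem 2 (Upper Bounds — Unknown Orders):** Let $\boldsymbol\theta\in\mathcal M$, $\nu\in(0,1]$ and $T\ge Cm^2(m+\ell)$. Each statement below holds with probability at least $1-\delta$.

(a) We have $\|\hat{\boldsymbol\theta}_{n_\alpha,n_\beta}-\boldsymbol\theta\|\le C\mathcal R(\boldsymbol\theta)$ and
$$\|\mathrm{sel}(\mathcal L_{\rm all})-\boldsymbol\theta\|\le\min_{a,b}\|\hat{\boldsymbol\theta}_{a,b}-\boldsymbol\theta\|+C\sqrt{\frac{\log m+\ell}{T}}.$$

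(b) The list $\mathcal L_{\rm row}$ has an entry for $b=n_\beta$, and its error is at most $C\mathcal R(\boldsymbol\theta)$.

(c) Suppose that $\gamma(\boldsymbol\theta)\ge C\sqrt{(m+\ell)/T}$ or that $\nu\ge(m+\ell)/\sqrt T$. Then some element of $\mathcal L_{\rm two}$ has error at most $C\mathcal R(\boldsymbol\theta)$, and
$$\|\mathrm{sel}(\mathcal L_{\rm two})-\boldsymbol\theta\|\le C\mathcal R(\boldsymbol\theta)+C\sqrt{\ell/T}.$$

Neither the constants nor the required trajectory length depend on $\nu$.

### A. Comparison with the Lower Bounds

Fix any $\Lambda\ge C$. Define the *extra error* as the infimum of all $\pi$ for which some estimator has error at most $\Lambda\mathcal R(\boldsymbol\theta)+\pi$, with probability at least $3/4$, for every $\boldsymbol\theta\in\mathcal M$. Here $\delta=1/4$.

For fixed $\delta<1/(2m)$, define the *list length* as the smallest length of a list containing a point within $\Lambda\mathcal R(\boldsymbol\theta)$ of $\boldsymbol\theta$, with probability at least $1-\delta$, for every $\boldsymbol\theta\in\mathcal M$.

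**TABLE I. The price of unknown orders, for all sufficiently large $T$**

| Noise ratio | Extra error | List length | Lower bound | Upper bound |
|---|---|---|---|---|
| Worst case over $(0,1]$ | $\Theta(\sqrt{\log(m)/T})$ | $m$ | Theorem 1 | Theorem 2(a), (b) |
| Fixed, small in terms of $\Lambda,\delta$ | $\Theta(1/\sqrt T)$ | $2$ | Proposition 1 | Theorem 2(c) |

The constants in $\Theta$ depend only on $\kappa$. In the worst case, the missing information amounts to one of the two orders. At a fixed small noise level it amounts to one bit. In both cases, the $\sqrt{k/T}$ error of over-parameterized OLS from Section II-C is far from optimal when $k$ is comparable to a large $m$ and the oracle rate is small.

### B. Proof of Theorem 2

*Lemma 3:* Assume the hypotheses of Theorem 2, and let at most $M$ unit vectors be given as functions of the first half of the data. With probability at least $1-\delta$,
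$$\|\mathbf Z\mathbf v\|\ge c\sqrt T\,(\sigma_u\|S_{\boldsymbol\theta}\mathbf v\|+\sigma_\eta\|\mathbf v\|)\quad\text{for all }\mathbf v, \tag{11}$$
$$\|\mathbf Z(\hat{\boldsymbol\theta}_{a,b}-\boldsymbol\theta)\|\le\lambda_{a+b}\quad\text{for all }(a,b)\ge(n_\alpha,n_\beta), \tag{12}$$
$$|\mathbf e^\top(\tilde{\boldsymbol\theta}-\boldsymbol\theta)|\le C\sqrt{(\log M+\ell)/T}\quad\text{for each given }\mathbf e. \tag{13}$$

*Proof:* In the first two steps, $\mathbf Z$ and the noise vector $\mathbf E=(\eta_{t-1})_t$ refer to either half. Let $\boldsymbol\Sigma:=\mathbb E\,\mathbf Z^\top\mathbf Z$.

**Covariance.** Set $N(\mathbf v)^2:=\sigma_u^2\|S_{\boldsymbol\theta}\mathbf v\|^2+\sigma_\eta^2\|A_{\mathbf v}\|^2$. Since $B_{\mathbf v}=(S_{\boldsymbol\theta}\mathbf v-A_{\mathbf v}p)/q$ and $\sigma_\eta\le\sigma_u$, we have $N(\mathbf v)\ge c\sigma_\eta\|\mathbf v\|$.

By (2), $\mathbf Z\mathbf v=\mathbf H\boldsymbol\xi$ for a deterministic matrix $\mathbf H$ and a standard Gaussian vector $\boldsymbol\xi$. Both numerators in (2) have degree below $2m$, so $\|\mathbf H\|^2\le2m\kappa^2N(\mathbf v)^2$.

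For $t\ge2m$, each numerator is recovered by multiplying the first $t$ terms of its quotient by $q$ and truncating. Hence $\mathbb E(\mathbf v^\top\mathbf z_t)^2\ge N(\mathbf v)^2/\kappa^2$, and
$$\|\mathbf H\|_{\rm F}^2=\mathbf v^\top\boldsymbol\Sigma\mathbf v\ge TN(\mathbf v)^2/(4\kappa^2). \tag{14}$$
For $0<s\le1$, the Hanson–Wright inequality [3, Thm. 2.1] now gives
$$\mathbb P\Big(\big|\|\mathbf Z\mathbf v\|^2-\mathbf v^\top\boldsymbol\Sigma\mathbf v\big|>s\,\mathbf v^\top\boldsymbol\Sigma\mathbf v\Big)\le2e^{-cs^2\|\mathbf H\|_{\rm F}^2/\|\mathbf H\|^2}\le2e^{-c's^2T/m}.$$
Take $s=1/(4\sqrt m)$ and a $1/4$-net of the $\boldsymbol\Sigma$-unit sphere with at most $9^{2m}$ points. With $\mathbf G:=\boldsymbol\Sigma^{-1/2}\mathbf Z^\top\mathbf Z\boldsymbol\Sigma^{-1/2}$, the event
$$\mathcal G:=\{\|\mathbf G-\mathbf I\|\le1/(2\sqrt m)\}$$
has probability at least $1-\delta/4$. Together with (14), it implies (11).

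**Noise.** Suppose $\mathbf v^\top\boldsymbol\Sigma\mathbf v=1$ and $\mathbf v$ is determined before the half begins. Successive conditioning shows that $\exp(s\mathbf v^\top\mathbf Z^\top\mathbf E-s^2\sigma_\eta^2\|\mathbf Z\mathbf v\|^2/2)$ has mean one for every $s$. On $\mathcal G$ we have $1/2\le\|\mathbf Z\mathbf v\|^2\le3/2$, so
$$\mathbb P(\{\mathbf v^\top\mathbf Z^\top\mathbf E>\sigma_\eta x\}\cap\mathcal G)\le e^{-x^2/3}. \tag{15}$$

The vector in (12) is the projection of $\mathbf E$ onto $\mathbf Z\mathcal V_{a,b}$. Put $k=a+b$. On $\mathcal G$, its norm is at most $2\sqrt2$ times the maximum of $\mathbf v^\top\mathbf Z^\top\mathbf E$ over a $1/2$-net of the $\boldsymbol\Sigma$-unit sphere of $\mathcal V_{a,b}$. This net can be chosen with at most $5^k$ points. Apply (15) with $x=4\sqrt{k+\ell}$. The probability that $\mathcal G$ holds and (12) fails is at most
$$\sum_{k\ge1}k\,5^ke^{-16(k+\ell)/3}\le\delta/8.$$

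**Directions.** Now use the second half. The normal equations give
$$\mathbf e^\top(\tilde{\boldsymbol\theta}-\boldsymbol\theta)=\mathbf e^\top\boldsymbol\Sigma^{-1}\mathbf Z^\top\mathbf E+\mathbf e^\top\boldsymbol\Sigma^{-1/2}(\mathbf I-\mathbf G)\boldsymbol\Sigma^{1/2}(\tilde{\boldsymbol\theta}-\boldsymbol\theta).$$
By (14), $\|\boldsymbol\Sigma^{-1/2}\mathbf e\|\le C/(\sigma_\eta\sqrt T)$. On the events above, $\|\boldsymbol\Sigma^{1/2}(\tilde{\boldsymbol\theta}-\boldsymbol\theta)\|\le\sqrt2\lambda_{2m}$. The second term is therefore at most $C\sqrt{(m+\ell)/(mT)}\le C'\sqrt{\ell/T}$ in absolute value.

For the first term, apply (15) to $\pm\boldsymbol\Sigma^{-1}\mathbf e/\|\boldsymbol\Sigma^{-1/2}\mathbf e\|$ with $x^2=3\log(8M/\delta)$. This proves (13). The failure probabilities sum to at most $2(\delta/4+\delta/8)+\delta/4=\delta$. ∎

We now prove Theorem 2 on the event of Lemma 3.

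**Selection.** Suppose $|\mathcal L|\le M$. Let $\mathbf x^*$ be the element nearest to $\boldsymbol\theta$, and let $\mathbf x=\mathrm{sel}(\mathcal L)$. Apply (13) to the directions from $\mathbf x^*$ to the other elements, and call its right side $s$. Expanding $\|\mathbf x-\tilde{\boldsymbol\theta}\|^2\le\|\mathbf x^*-\tilde{\boldsymbol\theta}\|^2$ gives
$$\|\mathbf x-\boldsymbol\theta\|^2-\|\mathbf x^*-\boldsymbol\theta\|^2\le2(\mathbf x-\mathbf x^*)^\top(\tilde{\boldsymbol\theta}-\boldsymbol\theta)\le2s\big(\|\mathbf x-\boldsymbol\theta\|+\|\mathbf x^*-\boldsymbol\theta\|\big).$$
Hence
$$\|\mathrm{sel}(\mathcal L)-\boldsymbol\theta\|\le\|\mathbf x^*-\boldsymbol\theta\|+2s. \tag{16}$$
Part (a) follows from (11) and (12) at the true orders, and from (16) with $M=m(m+1)$.

**Accepted pairs.** For $(a',b')\ge(n_\alpha,n_\beta)$, the vector $\mathbf Z(\hat{\boldsymbol\theta}_{a',b'}-\hat{\boldsymbol\theta}_{n_\alpha,n_\beta})$ is a difference of two nested projections of $\mathbf E$. Its norm is at most that of the larger projection. By (12), the true pair is accepted.

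If $(a,b)\le(n_\alpha,n_\beta)$ is accepted, then $\|\mathbf Z(\hat{\boldsymbol\theta}_{a,b}-\boldsymbol\theta)\|\le2\lambda_n$. This error vector lies in $\mathcal V_{n_\alpha,n_\beta}$, so (11) gives
$$\|\hat{\boldsymbol\theta}_{a,b}-\boldsymbol\theta\|\le C\mathcal R(\boldsymbol\theta). \tag{17}$$
This proves (b).

**Two candidates.** Comparing with $(m,m)$ shows that every accepted fit satisfies $\|\mathbf Z(\hat{\boldsymbol\theta}_{a,b}-\boldsymbol\theta)\|\le2\lambda_{2m}$. By (11), its error is at most $\varrho:=C_1\sqrt{(m+\ell)/T}$, where $C_1$ depends only on $\kappa$.

Suppose $\gamma(\boldsymbol\theta)\ge2\varrho$. By (4), one leading coefficient exceeds $\varrho$ in absolute value. If it is $\mathrm{lc}(q)$, every accepted pair has $a\ge n_\alpha$. The lexicographically smallest one then has $a=n_\alpha$ and $b\le n_\beta$, so (17) applies. If it is $\mathrm{lc}(p)$, the same argument applies with the other lexicographic order.

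If $\gamma(\boldsymbol\theta)<2\varrho$, the hypothesis of (c), with $C\ge2C_1$, gives $\nu\ge(m+\ell)/\sqrt T$. Then
$$\mathcal R(\boldsymbol\theta)\ge\frac{m+\ell}{2\varrho T}=\frac{\varrho}{2C_1^2},$$
so every accepted fit has error at most $C\mathcal R(\boldsymbol\theta)$. In both cases, (16) with $M=2$ completes the proof of (c). ∎

## VI. Well-conditioned Case

Fix $\gamma_0\in(0,1/2]$ and let $\mathcal M_{\gamma_0}:=\{\boldsymbol\theta\in\mathcal M:\gamma(\boldsymbol\theta)\ge\gamma_0\}$. With known orders, these models can all be estimated with error $\mathcal O(\nu/\sqrt T)$. In this section, constants may depend on $m$, $\kappa$ and $\gamma_0$.

**Theorem 3 (Minimax Rate — Well-conditioned Models):** Let $T\ge C$ and $\nu\in(0,1]$, and put
$$\psi:=\min\Big\{\frac1{\sqrt T},\ \Big(\frac{\nu}{\sqrt T}\Big)^{1/(2m-1)}\Big\}.$$
In every experiment, every estimator has error at least $c\psi$, with probability at least $3/8$, under some model in $\mathcal M_{\gamma_0}$. Conversely, from one trajectory with white Gaussian input, an estimator that knows $\mathcal M_{\gamma_0}$ and $\sigma_\eta$ has error at most $C\psi$, with probability at least $3/4$, under every model in $\mathcal M_{\gamma_0}$.

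Without the orders, reducing the noise therefore does not improve the minimax rate until $\nu$ falls below $T^{-(m-1)}$.

*Proof:* Put $\mu:=2m-1$.

**Lower bound.** Let $k$ be the odd member of $\{m-1,m\}$. The polynomial $\prod_{|j|\le(k-1)/2}(1-e^{2\pi\mathrm ij/\mu}z)$ is a real factor of $1-z^\mu$. Its linear coefficient is $-\sin(k\pi/\mu)/\sin(\pi/\mu)\ne0$, and its cofactor has the opposite linear coefficient. Thus $1-z^\mu=\Phi\Psi$, with real factors of degrees $m$ and $m-1$, constant terms one, and $\Phi'(0)\ne0$.

Take $(q,p)=(\Phi(\epsilon z),1)$ and $(q',p')=(1,\Psi(\epsilon z))$, of orders $(m,1)$ and $(0,m)$. As $\epsilon\to0$, their Sylvester matrices tend to permutation matrices, so both models lie in $\mathcal M_{\gamma_0}$ for small $\epsilon$. Their distance is at least $c\epsilon$, while $qp'-q'p=-(\epsilon z)^\mu$.

Lemma 1 bounds their divergence by $CT(\epsilon^2+\epsilon^{2\mu}/\nu^2)$. This is at most $1/8$ when $\epsilon$ is a small multiple of $\psi$, and the two-point argument applies.

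**Upper bound.** Take $\delta=1/4$. From a fixed countable dense subset of $\mathcal M_{\gamma_0}$, output the first $\boldsymbol\theta'$ with $\|\mathbf Z(\boldsymbol\theta'-\hat{\boldsymbol\theta}_{m,m})\|<2\lambda_{2m}$, or zero if there is none. On the event of Lemma 3, such a point exists. Writing $W:=qp'-q'p$, (3), (11) and (12) give
$$\|\boldsymbol\theta'-\boldsymbol\theta\|\le C/\sqrt T,\qquad\|W\|\le C\nu/\sqrt T.$$
It remains to prove $\|\boldsymbol\theta'-\boldsymbol\theta\|\le Cs$, where $s:=\|W\|^{1/\mu}$. Since $T\ge C$, we may assume that $s$ is small and $\|\boldsymbol\theta'-\boldsymbol\theta\|\le\gamma_0/2$.

If the two pairs of orders are comparable, apply (3) at the model with larger orders. This gives $\|\boldsymbol\theta'-\boldsymbol\theta\|\le\|W\|/\gamma_0\le Cs$.

Otherwise, by symmetry, assume $\deg q'>\deg q$ and $\deg p>\deg p'$. Then $W\ne0$, and $|\mathrm{lc}(q')|,|\mathrm{lc}(p)|\le\gamma_0/2$. By (4), $|\mathrm{lc}(q)|,|\mathrm{lc}(p')|\ge\gamma_0/2$. The coefficients of $qp'$ are bounded, so $|qp'|\ge c$ outside a disc of bounded radius.

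For a sufficiently small constant $c_1$, we have $|W|<|qp'|$ on the circle $|z|=c_1/s$. By Rouché's theorem, $q'p=qp'-W$ has exactly $\deg q+\deg p'$ zeros inside this circle. Delete from $q'$ and $p$ the factors $1-z/z_0$ belonging to their zeros outside it. The resulting real polynomials $\bar q$ and $\bar p$ satisfy $\bar q(0)=1$ and
$$\|\bar q-q'\|+\|\bar p-p\|\le Cs,\qquad\deg\bar q+\deg\bar p=\deg q+\deg p'.$$

If $\deg\bar q\le\deg q$, the parameter with polynomials $(\bar q,p')$ lies in $\mathcal V_{n_\alpha,n_\beta}$. By (3), it is within $\|qp'-\bar qp\|/\gamma_0\le Cs$ of $\boldsymbol\theta$. It is also within $Cs$ of $\boldsymbol\theta'$, which proves the claim. Otherwise $\deg\bar p\le\deg p'$, and the same argument applies to $(q,\bar p)$ with the two models exchanged. ∎

## VII. Conclusions and Future Works

Self-regularization preserves the $1/\sqrt T$ rate when ARX orders are unknown, but no method uniformly preserves the benefit of low noise. For stable scalar Gaussian models and large $T$, the unavoidable extra error is of order $\sqrt{\log(m)/T}$ in the worst case and $1/\sqrt T$ at a fixed small noise level. Both are attained by using over-parameterized OLS to choose among lower-order fits.

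Three questions remain open. (i) We have not determined how the list length grows from $2$ to $m$ as $\nu$ decreases through the powers of $1/T$. (ii) The upper bounds assume stability and $T\gtrsim m^3$, and these conditions may be relaxable. (iii) With several inputs there are more orders and many more incomparable structures, so the price may be larger.
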